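\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}[1]{\textbf{F#1}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Uniqueness in Congestion Games and the Undecidability of their Asymptotic Behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For infinitely divisible traffic, uniqueness of routing equilibria has been characterized through the topology and through the costs. We take up both questions for the pure equilibria of games with indivisible connections and several sources. We first characterize the networks on which Rosenthal's congestion game has unique equilibrium link loads for all demands and almost all nondecreasing costs. We then give each source $N$ connections of size $1/N$, with polynomial link costs whose coefficients are nonnegative rationals. On one fixed acyclic network, it is undecidable whether given costs of degree at most two yield a unique equilibrium for infinitely many $N$, even when the non-atomic limit has a unique equilibrium. The reason is that, for odd $N$, the equilibria can count the nonzero nonnegative integer solutions of norm at most $\sqrt N$ of any system of quadratic inequalities with integer coefficients. In the semi-splittable framework, where each source routes its $N$ or $2N$ connections jointly, existence of an equilibrium for all large $N$ is undecidable for costs of degree at most four. For affine costs both questions are decidable.
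\end{abstract}

\section{Introduction}

A routing model predicts the traffic only if its equilibrium is unique. One therefore looks for conditions, on the network or on the costs, under which this is the case.

Much is known in the two divisible frameworks. In \emph{non-atomic routing} (\F1), common increasing costs give unique link loads \cite{beckmann}, and topological conditions are available for user-specific costs \cite{milchtaich,meunier}. In \emph{atomic splittable routing} (\F2) there are topological characterizations \cite{richman,bhaskar} and conditions on the costs \cite{abjs}, which Harks has made necessary and sufficient \cite{harksA}.

Two other frameworks have indivisible connections. In \emph{congestion games} (\F3) each connection is a player \cite{rosenthal}. In \emph{semi-splittable games} (\F4), also called integer-splittable games \cite{rosenthalB}, a player routes all the connections of one source. Altman and Touati \cite{AT} analyzed both on a load balancing triangle with linear costs and $N$ connections per source. They found that several equilibria can survive for every $N$, although the limit game has only one. Their description is explicit. In \F3 the number of equilibria is constant beyond a known threshold, and in \F4 there are at most four, arranged in a few modes that depend on the arithmetic of $N$. They left general topologies and costs open.

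For \F3, Fotakis \cite{fotakis} proved that every equilibrium of a single-source game on an extension-parallel network minimizes Rosenthal's potential; see also \cite{fujishige}. Convergence to \F1 in general networks is studied in \cite{cominetti}. In \F4, equilibria need not exist \cite{rosenthalB}, and deciding existence in one finite game is NP-complete \cite{dunkel}. For convex costs they do exist on parallel links \cite{tran} and on polymatroids \cite{hkp}. On polymatroids with affine costs they are close to the splittable equilibrium \cite{harksB}.

Our first result settles the topological question for \F3. We characterize the networks, with any number of sources, whose equilibrium loads are unique for all demands and almost all nondecreasing costs (Theorem~\ref{th:top}). The class is strictly larger than that of \cite{fotakis}.

Our main finding is that the explicit asymptotic description of \cite{AT} cannot be extended to general networks with nonlinear costs. With costs of degree at most two, the equilibria of an \F3 game with $N$ odd can count the small solutions of any system of integer quadratic inequalities (Theorem~\ref{th:count}). Hence, on one fixed network with several sources, no algorithm decides from the costs whether the equilibrium is unique for infinitely many $N$ (Theorem~\ref{th:F3}). In \F4, with costs of degree at most four, no algorithm decides whether an equilibrium exists for all large $N$ (Theorem~\ref{th:F4}). In both constructions the limit game has a unique, explicit equilibrium. For affine costs both questions are decidable (Proposition~\ref{pr:affine}), so the degree in the \F3 result is optimal.

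Section~\ref{sec:model} gives the model and the tools used in both frameworks. Sections~\ref{sec:F3} and~\ref{sec:F4} treat \F3 and \F4. Two longer arguments are placed in the Appendix.

\section{Model and Notations}\label{sec:model}

A \emph{network} is a finite directed graph with finitely many \emph{sources}. Source $k$ has an origin, a destination and a nonempty set $\R_k$ of \emph{routes}, which are all the simple paths between them. A two-way link with a shared cost, as in \cite{AT}, is represented by one costly arc and four free arcs. We write $\NN=\{0,1,\dots\}$.

Source $k$ has a demand $d_k\in\NN$. In the game $\Gamma_N$, $N\ge1$, it has $d_kN$ connections. If link $e$ carries $x_e$ connections, each of them pays $c_e(f)$ there, where $f=x_e/N$. Costs add along a route. By a \emph{polynomial cost} we mean a polynomial with nonnegative rational coefficients. Constants, including zero, are allowed.

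In \F3 each connection minimizes its own cost. In \F4 each source minimizes the total cost of its connections. Equilibria are pure Nash equilibria. Two of them are identified if they put the same number of connections of each source on each route. The \emph{limit} of $\Gamma_N$ is the game with divisible demands $d_k$, taken in \F1 for \F3 and in \F2 for \F4.

\subsection{Affine costs}

\begin{proposition}\label{pr:affine}
Consider \F3 or \F4 on any network, with polynomial costs of degree at most one. For each $r\in\NN$, the set of $N$ for which $\Gamma_N$ has exactly $r$ equilibria is eventually periodic, and a finite description of it can be computed.
\end{proposition}

\begin{proof}
Let $c_e(f)=a_ef+b_e$ and multiply all costs by $N$. In \F3 the equilibrium condition is a Boolean combination of linear inequalities in $N$ and the route flows.

In \F4 a best response is an integer flow of minimum separable convex cost, since adding cycles to a flow never helps. A flow is optimal if and only if its residual network has no negative cycle. If the player has $x_{k,e}$ connections on $e$, the residual costs are $\pm\big(a_e(x_e+x_{k,e}\pm1)+b_eN\big)$, which are again linear.

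In both cases the set in question is definable in Presburger arithmetic. Such subsets of $\NN$ are effectively eventually periodic \cite{ginsburg}.
\end{proof}

\subsection{Quadratic systems}

By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{matiyasevich}, there is an integer polynomial $D$ such that no algorithm decides, given $t\ge1$, whether $D(t,z)=0$ has a solution $z$ in nonnegative integers. We apply Skolem's reduction to degree two. Replace $t$ by a variable $y_1$, move the negative monomials to the other side, and introduce a variable for each intermediate sum and product. Add the equation $y_1=t$ and write each equation as two inequalities. This gives systems
\[
\Sigma_t:\qquad q_j(y)\le0\ \text{ for all } j,\qquad y\in\NN^\nu,
\]
whose solvability is undecidable. The $q_j$ are integer polynomials of degree at most two, only their constant terms depend on $t$, and $y=0$ is never a solution.

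Let $T$ be a list of at most two indices, possibly empty or with a repetition, and put $y_T=\sum_{a\in T}y_a$. The polynomials $(1+y_T)^2$ span all polynomials of degree at most two. Indeed $1$, $(1+y_a)^2$ and $(1+2y_a)^2$ give $y_a$ and $y_a^2$, and $(1+y_a+y_b)^2$ then gives $y_ay_b$. So for any integer polynomial $q_j$ of degree at most two we can write
\begin{equation}\label{eq:rep}
6q_j(y)-5=\sum_{\sigma\in S_j^+}\alpha_\sigma(1+y_{T_\sigma})^2-\sum_{\sigma\in S_j^-}\alpha_\sigma(1+y_{T_\sigma})^2
\end{equation}
with rational $\alpha_\sigma>0$. The $S_j^\pm$ are pairwise disjoint sequences of \emph{terms}. Each begins with its only term that has an empty list. A change in the constant term of $q_j$ then affects only the coefficients of these first terms. In our networks each term $\sigma$ is a link of cost $\alpha_\sigma f^2$.

\subsection{Describing a network}

We specify a network by naming its links and \emph{listing} some routes of each source as sequences of named links. Each named link has its own end nodes, and each source has its own origin and destination. One free arc joins two of these objects whenever they are consecutive on some listed route.

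The resulting graph may contain further routes. We call it \emph{closed} if each unlisted route of a source contains all the named links of one of that source's listed routes, together with another link of nonzero cost. In \F3 and \F4, moving a connection to that listed route strictly benefits its owner. In a closed network we may therefore ignore unlisted routes, both in equilibria and in deviations.

\section{Non-Splittable Case and its Non-Atomic Limit (\F3 framework)}\label{sec:F3}

\subsection{Uniqueness in terms of the topology}

In this subsection $N=1$, the demands are arbitrary, and routes are viewed as sets of links or as $0/1$ vectors. A move of one player changes its cost and the potential
\[
\Phi(x)=\sum_e\sum_{j=1}^{x_e}c_e(j)
\]
by the same amount \cite{rosenthal}. Hence every minimizer of $\Phi$ is an equilibrium.

Two links \emph{cross} in a family of sets if the family shows all four patterns $00,01,10,11$ on them. Call a network \emph{untangled} if its links can be partitioned into blocks $B$, each with a family $\mathcal F_B$ of subsets of $B$, so that:
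\begin{itemize}
\item no two links of $B$ cross in $\mathcal F_B$;
\item for each source $k$, the trace $\R_k|_B=\{P\cap B:P\in\R_k\}$ is either $\mathcal F_B$ or a single set;
\item each $\R_k$ is the product of its traces on the blocks.
\end{itemize}

\begin{theorem}\label{th:top}
(a) On an untangled network, for all demands and all nondecreasing costs, every \F3 equilibrium minimizes $\Phi$. For given demands, the equilibrium link loads are therefore unique whenever the cost values lie outside a finite union of hyperplanes.

(b) On every other network there are demands, some possibly zero, and increasing polynomial costs for which two equilibria have different link loads. This remains so after any sufficiently small change of the cost values.
\end{theorem}

\begin{proof}
We prove (a) here and (b) in Appendix~\ref{ap:top}.

Let $(P_i)$ be an equilibrium with loads $x$, and let $(Q_i)$ be any profile. The potential is a sum over blocks, and a player can change its route in one block alone. So it suffices to treat one block $B$. Players with a single trace add fixed loads, and we regard the routes of the others as members of $\mathcal F_B$. Permuting the $Q_i$ among these players preserves the loads. Choose the permutation that minimizes $\sum_i|P_i\triangle Q_i|$.

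Suppose that $e\in Q_i\setminus P_i$ and $e\in P_j\setminus Q_j$. Exchanging $Q_i$ and $Q_j$ lowers the contribution of $e$ to this sum by two. The contribution of another link $g$ keeps its parity, so it can rise only from $0$ to $2$. This happens only if $P_i,Q_i$ take one value at $g$ and $P_j,Q_j$ take the other, in which case $e$ and $g$ cross. The exchange thus lowers the sum, a contradiction.

So no link is entered by one player and left by another. As the costs are nondecreasing, the change of potential in the block is at least
\[
\sum_i\Big(\sum_{e\in Q_i\setminus P_i}c_e(x_e+1)-\sum_{e\in P_i\setminus Q_i}c_e(x_e)\Big).
\]
Each summand is nonnegative by the equilibrium condition. Finally, the potentials of distinct load vectors are distinct linear forms in the cost values, which gives the uniqueness claim.
\end{proof}

\begin{example}
In a single-source extension-parallel network, the sets of routes through the links are nested or disjoint. These networks and their series compositions are therefore untangled. So is the directed Wheatstone network, since three routes cannot show four patterns. The triangle of \cite{AT} is not: its three links would have to form one block, on which the two sources have different traces.
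\end{example}

\subsection{The number of equilibria for quadratic costs}

We return to $N$ connections at every source. Let
\[
F_j(y,N)=q_j(y)+\lambda_jN\qquad(1\le j\le J),
\]
where the $q_j$ are integer polynomials of degree at most two in $y=(y_1,\dots,y_\nu)$, $\nu\ge1$, and $\lambda_j\in\mathbb Z$. We require that $F_1=1-\sum_ay_a$ and $F_2=\|y\|^2-N$, with the Euclidean norm. The other $F_j$ are arbitrary. Put
\[
\mathrm{Sol}(N)=\{y\in\NN^\nu:F_j(y,N)\le0\text{ for all }j\}.
\]

\begin{theorem}\label{th:count}
From $F_1,\dots,F_J$ one can compute an acyclic network with all $d_k=1$, and polynomial costs of degree at most two, such that in \F3:
\begin{enumerate}
\item for every odd $N$, $\Gamma_N$ has exactly $1+|\mathrm{Sol}(N)|$ equilibria, all strict and with distinct link loads;
\item for every even $N$, $\Gamma_N$ has at least two equilibria with distinct link loads;
\item the non-atomic limit has a unique equilibrium.
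\end{enumerate}
The graph does not depend on the constant terms of the $q_j$.
\end{theorem}

The construction starts from an observation of \cite{AT}. Two sources can forward equally many connections to each other, and no single connection gains by returning. We use rings of such sources to store the integers $y_a$. Single connections test the inequalities. If a test fails, one further connection enters every ring and forces $y=0$. The following lemma extracts a single connection from a source.

\begin{lemma}\label{le:gate3}
Let $N$ be odd. Suppose that a source has $N$ connections and that two of its routes are private \emph{home} links of cost $2\Lambda f$, with $\Lambda>0$. Call its connections on other routes \emph{away}. Consider an equilibrium in which each away connection pays more than $\Lambda$. Then either exactly one connection is away and each home link carries $(N-1)/2$, or none is away and some connection pays at least $\Lambda+\Lambda/N$.
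\end{lemma}

\begin{proof}
If a connection is away, it does not gain by going home. So each home load $h$ satisfies $2(h+1)>N$, that is, $h\ge(N-1)/2$. If none is away, one home load is at least $(N+1)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:count}]
\emph{The network.} Take the expansions \eqref{eq:rep}, an integer
\[
L>9\sum_\sigma\alpha_\sigma+6\sum_j|\lambda_j|+4J,
\]
and put $L'=(\nu+1)L$. Let the index $a$ occur $r_a$ times in all the lists $T_\sigma$ together. Because of $F_1$ and $F_2$, we have $r_a\ge2$. Number these occurrences by $i\in\mathbb Z/r_a\mathbb Z$, and let $\sigma(a,i)$ be the term that contains occurrence $i$. Apart from home links, the named links and their costs are
\[
\begin{array}{c|c|c|c|c|c}
\sigma & g_{a,i} & u_j & \ell_j^{\pm} & \gamma_0,\dots,\gamma_J & o\\ \hline
\alpha_\sigma f^2 & Lf & f^2 & 6\max(\pm\lambda_j,0)f & L & \nu L(1+f)+(4J-1)f^2 .
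\end{array}
\]
There are three kinds of sources.
\begin{itemize}
\item \emph{Ring source} $(a,i)$ has the direct route $(g_{a,i})$ and the indirect route $(\sigma(a,i),g_{a,i+1})$.
\item \emph{Tester} $j$, for $1\le j\le J$, has two home links of cost $2Lf$, the accepting route $(\gamma_j,\ell_j^+,S_j^+,u_j)$ and the rejecting route $(\gamma_j,\ell_j^-,S_j^-)$.
\item The \emph{switch} has two home links of cost $2L'f$, the route \emph{on} $=(\gamma_0,u_1,\dots,u_J,g_{1,0},\dots,g_{\nu,0})$ and the route \emph{off} $=(\gamma_0,o)$.
\end{itemize}
Paths meet the links in the order $\gamma,\ell,\sigma,u,g$ and move forward within each kind, so the graph is acyclic. A tester or the switch cannot reach its destination after leaving a listed route. A route of $(a,i)$ either contains $g_{a,i}$, or begins with $\sigma(a,i)$ and ends with $g_{a,i+1}$. All its named links have nonzero cost. So the network is closed.

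If $\|y\|^2\le N$, then $(1+y_T)^2\le9N$ for every list $T$. By the choice of $L$,
\begin{equation}\label{eq:small}
\frac1{N^2}\Big(\sum_\sigma\alpha_\sigma(1+y_{T_\sigma})^2+6N\sum_j|\lambda_j|+4J\Big)<\frac LN\qquad\text{whenever }\|y\|^2\le N .
\end{equation}

\emph{The rings.} Let $N$ be odd and consider an equilibrium in which the switch has $w$ connections on. Fix $a$. Let $n_i$ be the number of indirect connections of $(a,i)$, and put $v_i=n_{i-1}-n_i$. The load of $g_{a,i}$ is $x_i=N+v_i$ for $i\ne0$, and $x_0=N+v_0+w$.

If $n_i>0$, an indirect connection pays more than $Lx_{i+1}/N$, and it could pay $L(x_i+1)/N$ on the direct route. Hence
\begin{equation}\label{eq:ring}
n_i>0\ \Longrightarrow\ x_{i+1}\le x_i .
\end{equation}
Since $\sum_iv_i=0$, this gives
\begin{equation}\label{eq:sum}
0\ge\sum_in_i(x_{i+1}-x_i)=\sum_ix_iv_i=\sum_{i\neq0}v_i^2+v_0(v_0+w).
\end{equation}
In particular $v_0\ge-w$, so $x_0\ge N$. This holds in every ring. Each away connection of the switch therefore pays more than $L'$, and Lemma~\ref{le:gate3} gives $w\le1$.

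Now $v_0(v_0+w)\ge0$, because $v_0$ is an integer. By \eqref{eq:sum}, $v_i=0$ for all $i\ne0$, and hence also for $i=0$. So the $n_i$ have a common value $y_a$. If $w=1$, then $x_0>x_{-1}$, and \eqref{eq:ring} gives $y_a=0$. The rings thus put $y_{T_\sigma}$ connections on each term $\sigma$, and $y=0$ if $w=1$.

\emph{The testers.} By Lemma~\ref{le:gate3}, each tester has at most one connection away. For such a connection, the accepting cost minus the rejecting cost is
\begin{equation}\label{eq:test}
\frac{6F_j(y,N)-5+(1+w)^2}{N^2}.
\end{equation}
This is negative if $F_j(y,N)\le0$ and positive if $F_j(y,N)\ge1$. If $\|y\|^2\le N$, both routes cost less than $L+L/N$ by \eqref{eq:small}, so exactly one connection is away.

\emph{The switch.} Let $t_j\in\{0,1\}$ be the number of accepting connections of tester $j$, and put $U=\sum_j(1+t_j)^2$. A single away connection of the switch pays
\[
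L'+\frac{\nu L}N+\frac U{N^2}\quad\text{when on},\qquad L'+\frac{\nu L}N+\frac{4J-1}{N^2}\quad\text{when off}.
\]
Both amounts are below $L'+L'/N$, so exactly one connection is away. We have $U=4J$ if all testers accept, and $U\le4J-3$ otherwise. The connection strictly prefers off in the first case and on in the second.

\emph{Counting.} If the switch is off, all testers accept, and $y\in\mathrm{Sol}(N)$ by \eqref{eq:test}. The vector $y$ then determines the profile. If the switch is on, then $y=0$, and every tester has one connection away, on the route selected by \eqref{eq:test}. This is a single profile, and in it tester $1$ rejects. So there are $1+|\mathrm{Sol}(N)|$ candidates, and their link loads are distinct.

Each candidate has $\|y\|^2\le N$, and we check that it is a strict equilibrium. The comparisons above show that each away connection loses by any change. A home connection pays $\Lambda-\Lambda/N$, where $\Lambda$ is $L$ or $L'$, and would pay more than $\Lambda$ elsewhere. A direct ring connection pays at most $L+L/N$ and would pay more than that on its indirect route. An indirect ring connection exists only when $w=0$. It pays less than $L+L/N$ by \eqref{eq:small}, and would pay $L+L/N$ on its direct route. This proves 1).

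\emph{Even $N$.} Split the connections of each tester and of the switch equally between their home links. Let the rings store any $y$ with $\|y\|^2\le N$. Home connections pay $\Lambda$ and would pay more elsewhere, and the check for ring connections is unchanged. Taking $y=0$ and $y=(1,0,\dots,0)$ proves 2).

\emph{The limit.} Route the ring traffic directly and split the other traffic equally between home links. Every used route is then a cheapest one, so this is a non-atomic equilibrium. All non-atomic equilibria minimize Beckmann's convex potential \cite{beckmann}, so they agree on links of nonconstant cost. In each of them the home links therefore carry the whole demand of their sources, and the terms carry nothing. This determines the flow and proves 3).
\end{proof}

\begin{example}
Take $\nu=2$, $J=3$ and $F_3=N-y_1^2-y_2^2$. For odd $N$, the resulting game has a unique equilibrium if and only if $N$ is not a sum of two squares.
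\end{example}

\subsection{Uniqueness in terms of the costs}

\begin{theorem}\label{th:F3}
There is a fixed acyclic network, with all $d_k=1$, for which the following problem is undecidable: given polynomial costs of degree at most two, does the \F3 game $\Gamma_N$ have a unique equilibrium for infinitely many $N$?

The problem remains undecidable under the promise that the non-atomic limit has a unique equilibrium and that one of the following holds: the equilibrium is unique for every odd $N$, or there are equilibria with different link loads for all large $N$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:count} to $F_1$, $F_2$ and the polynomials of $\Sigma_t$. The graph does not depend on $t$. If $\Sigma_t$ has no solution, then $\mathrm{Sol}(N)$ is always empty and the first alternative holds. If $\Sigma_t$ has a solution $y$, then $y\in\mathrm{Sol}(N)$ for all $N\ge\|y\|^2$, and the second alternative holds.
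\end{proof}

Each $\Gamma_N$ can be solved by enumeration. It follows that on this network the first odd $N$ with several equilibria, when there is one, is not bounded by any computable function of the costs.

\section{Semi-Splittable Case and its Splittable Limit (\F4 framework)}\label{sec:F4}

\begin{theorem}\label{th:F4}
There is a fixed acyclic network, with fixed demands $d_k\in\{1,2\}$, for which the following problem is undecidable: given polynomial costs of degree at most four, does the \F4 game $\Gamma_N$ have an equilibrium for all large $N$?

The problem remains undecidable under the promise that the splittable limit has a unique equilibrium and that one of the following holds: there is an equilibrium for all large $N$, or there is none for any large $N\equiv1\pmod3$.
\end{theorem}

Rings no longer store large integers, because an \F4 player accounts for the delay it causes to its own connections. We replace them by a game whose splittable equilibrium is unique but degenerate.

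\subsection{Storing an integer}

A \emph{dial} has five players $i=1,\dots,5$, each with $2N$ connections. Player $i$ owns two \emph{core} links $e_i,e_i'$ of cost $f^4$ and a link $\tau_i$ of constant cost $3$. Its listed routes are $(e_i)$, $(e_i')$ and the four indirect routes $(\tau_i,e_j,e_j')$, $j\ne i$. A sequence of links with costs of the form $\alpha f^2$, called the \emph{chain}, is inserted between $\tau_1$ and $e_2$ on the route of player $1$.

In \emph{position} $y\in\NN$, each player puts $y$ connections on each of its indirect routes and $N-2y$ on each of its own core links. On each core link, increasing $y$ moves the flows in the direction that gives equality in Harks's monotonicity inequality for five players \cite[Lemma~2]{harksA}.

\begin{lemma}\label{le:dial}
Fix $y\in\NN$. Suppose that players outside the dial put no connections on its core links, and a number bounded independently of $N$ on each link of its chain. Then for all large $N$, in position $y$, each of the five players plays a best response among the flows on its listed routes.
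\end{lemma}

\begin{proof}
Each core link carries $N+2y$ connections. Suppose that a player with $n$ connections on such a link changes this number to $n+s$, with $|s|\le1$. The derivative in $s$ of its cost on the link is
\[
\Big(1+\frac{2y+s}N\Big)^4+\frac{4(n+s)}N\Big(1+\frac{2y+s}N\Big)^3 .
\]
Up to $O(N^{-2})$, this equals $5+(24y+20s)/N$ for the owner, who has $n=N-2y$. It equals $1+(12y+8s)/N$ for the other players, who have $n=y$. Integrating, the cost of one more connection and the saving from one fewer are
\[
5+\frac{24y\pm10}N+O(N^{-2})\ \text{ for the owner},\qquad 1+\frac{12y\pm4}N+O(N^{-2})\ \text{ for the others}.
\]

Fix a player $i$. Give the price $5+24y/N$ to its own core links, $1+12y/N$ to the other core links, and $3$ to $\tau_i$. If $i=1$, also price each chain link at the cost of one more connection, which is $O(N^{-2})$, and subtract the total of these prices from the price of $e_2$.

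For large $N$, each price lies between the corresponding saving and extra cost. The player's cost on a link is convex in its own number of connections. So any integer change of that number changes the cost by at least the price times the change. All listed routes of the player have the same total price $5+24y/N$. For any rerouting, these lower bounds therefore add up to zero.
\end{proof}

A dial on its own thus has a number of equilibria that tends to infinity with $N$, whereas the triangle of \cite{AT} has at most four.

\subsection{Extracting one or two connections}

A \emph{gated source} of demand $d\in\{1,2\}$ has $3d$ private home links of cost $3f$. Its other routes begin with a private link of constant cost $2$, the \emph{gate}. We call the total cost that it pays after the gate its \emph{inner cost}.

\begin{lemma}\label{le:gate4}
A best response of a gated source sends at most $d$ connections through the gate, and it sends none if $N\not\equiv1\pmod3$. If $N\equiv1\pmod3$ and $d$ connections can be sent at an inner cost below $1/N$, it sends exactly $d$.
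\end{lemma}

\begin{proof}
Let $z$ connections pass the gate. The others are best spread evenly over the home links. Let $r$ be the remainder of $dN-z$ modulo $3d$. The cost on the home links and the gate is
\[
\frac{(dN-z)^2+r(3d-r)}{dN}+2z=dN+\frac{\psi(z)}{dN},\qquad \psi(z)=z^2+r(3d-r).
\]
The values $\psi(0),\dots,\psi(d)$ are
\[
\begin{array}{c|ccc}
 & N\equiv0 & N\equiv1 & N\equiv2\\ \hline
d=1 & 0,\,3 & 2,\,1 & 2,\,3\\
d=2 & 0,\,6,\,12 & 8,\,6,\,4 & 8,\,10,\,12 .
\end{array}
\]
For $z>d$ we have $\psi(z)\ge(d+1)^2>\psi(0)$. The inner cost is nonnegative and vanishes for $z=0$, so the claims follow.
\end{proof}

\subsection{Existence for large $N$}

\begin{proof}[Proof of Theorem~\ref{th:F4}]
\emph{The tests.} Expand the polynomials of $\Sigma_t$ as in \eqref{eq:rep}. Replace each entry of each list by a new variable, called a copy of the original one. Call the resulting expressions \emph{main tests}. For each copy and its original, taken in both orders $(a,b)$, add the \emph{comparison test}
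\[
\big[1+6(1+y_a)^2\big]-\big[6+6(1+y_b)^2\big].
\]
Let $G_1,\dots,G_J$ be all the tests, and let $S_j^\pm$ be their sequences of terms.

For a comparison test, $G_j(y)+1\le0$ is equivalent to $y_a\le y_b$. When all copies equal their originals, the same inequality for a main test is equivalent to the corresponding inequality of $\Sigma_t$. Hence $\Sigma_t$ is solvable if and only if some nonnegative integer vector $y$ satisfies
\begin{equation}\label{eq:G}
G_j(y)+1\le0\qquad(1\le j\le J).
\end{equation}

\emph{The network.} Each variable, original or copy, has its own dial. The chain of that dial consists of the terms that contain the variable. Comparison terms come first. They are followed by the term of a main test, of which there is at most one.

Put $K=4J$ and add links with the following costs:
\[
\begin{array}{c|c|c|c|c}
u_1,\dots,u_J & p & p' & p'' & o\\ \hline
f^2 & Kf^2 & 2Kf^2 & \tfrac{11}2Kf^2 & (12K-1)f^2 .
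\end{array}
\]
There are $J+2$ gated sources. After the gate, their listed routes are as follows.
\begin{itemize}
\item Tester $j$ has demand $1$, the accepting route $(S_j^+,u_j)$ and the rejecting route $(S_j^-)$.
\item Player $X$ has demand $2$ and the routes $(p)$ and $(p'',p')$.
\item Player $Y$ has demand $1$, the route \emph{in} $=(u_1,\dots,u_J,p',p)$ and the route \emph{out} $=(o)$.
\end{itemize}
The graph does not depend on $t$. It is acyclic and closed, and a core link lies only on routes of the five players of its dial. These facts are checked in Appendix~\ref{ap:closed}.

\emph{The game between $X$ and $Y$.} Suppose that $X$ sends two connections through its gate, $k$ of them by $(p'',p')$, and that $Y$ sends one. Suppose also that tester $j$ has $t_j\in\{0,1\}$ accepting connections, and put $U=\sum_j(1+t_j)^2$. In units of $N^{-2}$, the inner cost of $X$ is
\[
\begin{array}{c|ccc}
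 & k=0 & k=1 & k=2\\ \hline
Y\text{ out} & 8K & 8.5K & 60K\\
Y\text{ in} & 18K & 17.5K & 80K .
\end{array}
\]
So $X$ answers out with $k=0$, and in with $k=1$. The inner cost of $Y$ is $12K-1$ when out. When in, it is $11K+U$ for $k=0$ and $12K+U$ for $k=1$.

The pair (in, $k=1$) is therefore never stable. The pair (out, $k=0$) is stable exactly when $U\ge K-1$. Now $U=K$ if all $t_j=1$, and $U\le K-3$ otherwise. Thus $X$ and $Y$ can be in equilibrium only if all testers accept, and then $Y$ is out.

\emph{An equilibrium gives a solution.} Let $N\equiv1\pmod3$ and consider an equilibrium. By Lemma~\ref{le:gate4}, each gated source sends at most $d$ connections through its gate. So $X$ and $Y$ can each send $d$ connections at inner cost $O(N^{-2})$, with a constant that depends only on $J$. For large $N$ they do send $d$, again by Lemma~\ref{le:gate4}. Hence all testers accept and $Y$ is out.

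Let $y_a$ be the number of connections that player $1$ of dial $a$ sends along its chain. Whatever else the dials do, they put $y_{T_\sigma}$ connections on term $\sigma$. The accepting cost of tester $j$ minus its rejecting cost is therefore $(G_j(y)+1)/N^2$. Since every tester accepts, \eqref{eq:G} holds. So if $\Sigma_t$ is unsolvable, there is no equilibrium for any large $N\equiv1\pmod3$.

\emph{A solution gives equilibria.} Let $y$ satisfy \eqref{eq:G}, and put dial $a$ in position $y_a$. If $N\not\equiv1\pmod3$, send nothing through the gates. If $N\equiv1\pmod3$, let each tester send one accepting connection, let $Y$ send one connection out, and let $X$ send two by $(p)$. Spread the remaining connections of each gated source evenly over its home links.

Let $N$ be large. The dial players play best responses by Lemma~\ref{le:dial}. All inner costs are $O(N^{-2})$, so by Lemma~\ref{le:gate4} each gated source sends the optimal number of connections through its gate. The routes of these connections are optimal by \eqref{eq:G} and by the analysis of $X$ and $Y$. The profile is thus an equilibrium.

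\emph{The limit.} Let each dial player put one unit on each of its own core links, and let each gated source put $1/3$ on each home link. The used routes have marginal costs $5$ and $2$ respectively, and no other route of the same player has a smaller one. This is therefore an equilibrium of the splittable game.

For uniqueness we use the following case of \cite[Lemma~3]{harksA}. Let $n\ge2$, and let $c$ be a nonconstant polynomial cost with $fc''(f)\le\big(2+\frac4{n-1}\big)c'(f)$ for all $f\ge0$. Then the marginal cost map
\[
z\mapsto\big(c(s)+z_ic'(s)\big)_{i\le n},\qquad s=z_1+\dots+z_n,
\]
is strictly monotone on $\mathbb R_+^n$. The hypothesis holds for the core links with $n=5$, and for our other nonconstant links with any $n$. Adding the variational inequalities of two equilibria now shows that each player has the same flow in both on every link of nonconstant cost. This forces the flow just described.
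\end{proof}

\section{Conclusions}

For Rosenthal's games, the two usual approaches to uniqueness have opposite outcomes. The networks that guarantee unique loads for all demands and almost all costs have a simple combinatorial description. For given costs, uniqueness for infinitely many $N$ is decidable in degree one and undecidable in degree two. In the semi-splittable framework, existence for all large $N$ is decidable in degree one and undecidable in degree four. Neither undecidable property can be read from the equilibrium of the limit game, which in our constructions is the same for every $t$.

The constructions use many sources and exact relations between the cost coefficients. We do not know whether Theorem~\ref{th:F3} holds for a single source, or whether Theorem~\ref{th:F4} holds in degree two or three.

\appendix

\subsection{Proof of Theorem~\ref{th:top}(b)}\label{ap:top}

If a strict equilibrium does not minimize $\Phi$, then it and a minimizer are equilibria with different loads. Strictness and non-minimality both survive small changes of the costs. We may therefore assume that, for all demands and all increasing polynomial costs, every strict equilibrium minimizes $\Phi$. We show that the network is then untangled.

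A \emph{move} is a difference $Q-P$ of two routes of one source. It \emph{conforms} to a vector $w$ if each of its nonzero entries has the sign of the corresponding entry of $w$. In particular, it vanishes wherever $w$ does.

\begin{lemma}\label{le:omega}
There is a positive rational vector $\omega$ orthogonal to all moves.
\end{lemma}

\begin{proof}
Otherwise, by Stiemke's theorem of the alternative, the rational span of the moves contains a nonzero $w\le0$. After scaling, $w=\sum_i(Q_i-P_i)$ is a sum of moves. Place one player on each $P_i$, and let $x$ be the loads. Take $c_e(f)=\big(f/(x_e+\tfrac12)\big)^n$. As $n\to\infty$, we have $c_e(x_e)\to0$ and $c_e(x_e+1)\to\infty$. No route contains another route of the same source, so every deviation enters a new link. For large $n$ the profile is thus a strict equilibrium. But the feasible loads $x+w$ have smaller potential, a contradiction.
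\end{proof}

\begin{lemma}\label{le:X}
Let $P,Q\in\R_k$ and $P',Q'\in\R_{k'}$, where possibly $k=k'$, and put $w=Q-P+Q'-P'$. If $w_g\ne0$, then some move $R-P$ with $R\in\R_k$, or $R'-P'$ with $R'\in\R_{k'}$, conforms to $w$ and is nonzero at $g$.
\end{lemma}

\begin{proof}
Suppose not. Consider two players on $P$ and $P'$, with loads $x=P+P'$, and let $m$ be the number of links. Put $\rho_g=-3m$ and $\rho_e=1$ for $e\ne g$.

A unit step up on link $e$ changes $\Phi$ by $c_e(x_e+1)$, and a unit step down changes it by $-c_e(x_e)$. Any two values with positive sum can be prescribed for these changes by an increasing affine function $c_e$. We choose them as follows.
\begin{itemize}
\item If $w_e=0$, both steps cost $3m+1$.
\item If $|w_e|=1$, the step in the direction of $w_e$ costs $\rho_e$, and the other step costs $3m+1$.
\item If $|w_e|=2$, the step in the direction of $w_e$ costs $\rho_e$, and the slope is $1$. The other step cannot occur, since $x_e=0$ if $w_e=2$ and $x_e=2$ if $w_e=-2$.
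\end{itemize}
Adding a large multiple of $\omega$ to the costs makes all coefficients positive. It alters no difference of potentials.

A deviation that does not conform to $w$ raises $\Phi$ by at least $(3m+1)-3m$. One that conforms is zero at $g$, so it also raises $\Phi$. Thus $(P,P')$ is a strict equilibrium. However, $\Phi(x+w)-\Phi(x)\le3(m-1)-3m<0$, a contradiction.
\end{proof}

The property in Lemma~\ref{le:X} is preserved when all routes are restricted to a set of links. It is also preserved when $0$ and $1$ are interchanged in one coordinate of all routes, which we call a \emph{flip}. We use both facts freely. Call a link \emph{active} for source $k$ if some but not all of its routes use it, and write $\one_e$ for a unit vector.

\begin{lemma}\label{le:prod}
On the active links of source $k$, not crossing in $\R_k$ is an equivalence relation. The trace of $\R_k$ on its active links is the product of its traces on the classes.
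\end{lemma}

\begin{proof}
Suppose that $g$ crosses neither $e$ nor $e'$, while $e$ and $e'$ cross. After flips, some value at $g$ forces the value $1$ at $e$, and some value at $g$ forces the value $1$ at $e'$. These two values at $g$ are equal, because the pattern $00$ occurs on $(e,e')$. We may take both to be $1$. Then $000$, $100$, $010$ and $111$ occur on $(e,e',g)$. The moves $100\to111$ and $010\to000$ have sum $(0,0,1)$. By Lemma~\ref{le:X}, $101$ or $011$ occurs, which is impossible. This proves transitivity.

If the product property fails, take a minimal set $S$ of active links such that $\R_k|_S$ is not the product of its traces on the classes. After flips, $0$ belongs to that product but not to $\R_k|_S$. By minimality, $\one_e\in\R_k|_S$ for every $e\in S$.

The set $S$ contains links $e,e'$ of different classes. They cross, so $S$ contains a third link $g$. The trace on $S\setminus\{g\}$ is a product that contains $\one_e$ and $\one_{e'}$, so it contains $\one_e+\one_{e'}$. Hence $\R_k|_S$ contains $Z=\one_e+\one_{e'}+\varepsilon\one_g$ for some $\varepsilon\in\{0,1\}$, which we take minimal. The moves $Z\to\one_e$ and $\one_g\to\one_{e'}$ have sum $-(1+\varepsilon)\one_g$. By Lemma~\ref{le:X}, $\R_k|_S$ contains $Z-\one_g$ or $0$. Both are excluded.
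\end{proof}

\begin{lemma}\label{le:two}
If a link $e$ is active for both $k$ and $k'$, then it has the same class $B$ for both, and $\R_k|_B=\R_{k'}|_B$.
\end{lemma}

\begin{proof}
Let $g\ne e$ be in the class of $e$ for $k$. Take any pattern on $(e,g)$ that is missing for $k$. After flips it is $01$. As both links are active, $00$ and $11$ occur for $k$.

Among the routes of $k'$ with value $1$ at $e$, choose $P'$ with $P'_g$ maximal. Let $Q'$ be any route of $k'$ with value $0$ at $e$. On $(e,g)$, the moves $00\to11$ and $P'\to Q'$ have sum $(0,\,1+Q'_g-P'_g)$. The move $(0,1)$ is available neither to $k$ from $00$ nor to $k'$ from $P'$. So Lemma~\ref{le:X} gives $P'_g=1$ and $Q'_g=0$. Thus $g$ is active for $k'$, and $01$ is missing for $k'$ too.

By symmetry, the two classes coincide in a set $B$. Applying the argument to every pair of links of $B$, we see that the two sources show the same patterns on each pair.

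If the traces on $B$ differ, take a minimal $S\subseteq B$ on which they differ. Then $|S|\ge3$. After flips, and exchanging $k$ and $k'$ if needed, $0$ belongs to $\R_{k'}|_S$ but not to $\R_k|_S$. By minimality, all unit vectors belong to $\R_k|_S$. Each pair of links of $S$ then shows $10$, $01$ and $00$, so it shows $11$ for neither source. As every link of $S$ is active for $k'$, all unit vectors also belong to $\R_{k'}|_S$.

Take distinct $g,g'\in S$. The move $\one_g\to\one_{g'}$ of $k$ and the move $\one_{g'}\to0$ of $k'$ have sum $-\one_g$. Lemma~\ref{le:X} gives $0\in\R_k|_S$, a contradiction.
\end{proof}

By Lemma~\ref{le:two}, classes of different sources are equal or disjoint, and equal classes carry the same trace. Take these classes as blocks, and put each remaining link in a block of its own. On a block that is not one of its classes, a source has a single trace. By Lemma~\ref{le:prod}, the network is untangled. This proves Theorem~\ref{th:top}(b).

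\subsection{The routes of the network of Theorem~\ref{th:F4}}\label{ap:closed}

A nonconstant comparison term lies on exactly one chain, and it is the last term on its tester's route. It therefore leads only along that chain, to a link $u_j$, or to a destination. A nonconstant term of a main test is the last link of every chain through it. A term of a main test therefore leads only along its tester's route or into the core of a dial. Core links lead only to core links and destinations of their own dial, and the only arcs between core links go from $e_i$ to $e_i'$. The links $u_1,\dots,u_J,p',p$ lead only to later links of this sequence and to destinations.

It follows that the graph is acyclic, and that a core link lies only on routes of the players of its dial. We now list the remaining routes of each source.
\begin{itemize}
\item A dial player that leaves its chain cannot reach its own core. Its only unlisted route is $(e_i,e_i')$, which contains $(e_i)$.
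\item Player $Y$ and the testers of main tests cannot reach their destinations after leaving a listed route.
\item The only unlisted route of $X$ is $(p'',p',p)$, which contains $(p)$.
\item For a comparison tester, a route that starts along $S_j^-$ contains the whole rejecting route. A route that starts along $S_j^+$ contains $S_j^+$. It cannot reach the last term of $S_j^-$, which is a comparison term on another chain. So it ends with $u_j$ and contains the accepting route.
\end{itemize}
In every case the additional named links have nonzero cost. The network is therefore closed.

\end{document}
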